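# When the Loss Stops Too Early: An Exponential Advantage for Refinement-Based Stopping in Diagonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier's held-out cross-entropy often rises while its ability to separate the classes is still improving. Berta, Holzmüller, Jordan and Bach therefore proposed to select checkpoints by *refinement error*, the loss left after recalibration. We prove that this choice can change the sample complexity exponentially. We study gradient flow on diagonal linear networks with constant initialization, for a noisy two-class Gaussian mixture in dimension $p$ with well-conditioned covariance and an $s$-sparse Bayes classifier. When $n\ll p$, the checkpoint with the best test loss is at chance level, whatever recalibration is applied to it. At depth three or more, if also $n\gg s\log p$, a later checkpoint of the same run approaches the Bayes risk after temperature scaling. At depth two, $n\gg s\log^3p$ suffices. In these regimes, stopping on the Brier score succeeds when the Bayes error is below $1/4$ and fails when it is above. We also prove a gap between chance level and the Bayes risk for a fully connected quadratic network on noisy XOR data, at a specific scaling.

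## 1 Introduction

A training run produces many classifiers, and the one that is kept is usually the one with the smallest cross-entropy on held-out data. This rule penalizes two different defects. A model may fail to separate the classes, or it may separate them well and report the wrong confidence. The second defect can often be repaired afterwards by fitting a single temperature (C. Guo et al., 2017).

Berta et al. (2025) make this distinction the basis of a stopping rule. They identify the refinement term of the loss with the risk after optimal recalibration, and they select the checkpoint that minimizes it. In their experiments this checkpoint tends to come *later* than the loss minimizer. Their theory treats ridge-regularized logistic regression on a Gaussian mixture, where numerical solutions of the asymptotic equations show gains of up to 25%. They also ask how their decomposition relates to benign overfitting.

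This leaves open how much is at stake. Does stopping on the loss only cost a fraction of the final performance, or can it discard everything that the network goes on to learn? We show that it can discard everything.

In Section 3 we keep the Gaussian data model of Berta et al. and replace logistic regression by a diagonal linear network, a standard model of feature learning.

In Section 4 we compare three checkpoints of one training run. Suppose that the covariance is well conditioned, the Bayes classifier is $s$-sparse, the initialization is constant, the depth is at least three, and $s\log p\ll n\ll p$. Our results are then as follows, where $\mathcal R^*$ is the Bayes risk.

| Checkpoint | Cross-entropy after the best recalibration |
|---|---|
| Smallest test loss | at least $\log 2-O(n/p)$ |
| Smallest refinement error | at most $\mathcal R^*+O\big((s\log p/n)^{1/5}+(n/p)^{1/2}\big)$ |
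| End of training | at least $\mathcal R^*+\Omega(1/\log(p/n))$ |

Stopping on the loss thus needs order $p$ samples to beat a coin flip by a constant, while stopping on refinement learns from order $s\log p$ samples. The good checkpoint that we exhibit interpolates the noisy labels and has a diverging calibration error. Its overfitting is benign for one term of the decomposition and catastrophic for the other.

In Section 5 we treat finite validation sets, the Brier score and discrete gradient steps. In Section 6 we show that the gap also occurs in a fully connected nonlinear network.

## 2 Related work

**Stopping and calibration.** The calibration-refinement decomposition for general proper losses is due to Bröcker (2009). Ranjan et al. (2024) observed that post-hoc transformations can reverse the ranking of checkpoints. Clarté et al. (2023) compare tuning for loss and tuning for error in high-dimensional asymptotics. Soudry et al. (2018) explain why the test loss of logistic regression can grow while its error does not. Wu et al. (2025) and Buna et al. (2026) prove that early stopping improves on interpolation for linear models with noisy labels. Ranade and Sahai (2026) study a regression model in which an interpolator becomes useful after rescaling. To our knowledge, no earlier work separates the sample complexities of loss-based and refinement-based stopping when both are followed by recalibration.

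**Lazy and rich training.** A large initialization makes a network behave like its linearization (Chizat et al., 2019). Woodworth et al. (2020) quantify this for diagonal networks, and we use their description of the trajectory. With a small initialization, these networks recover sparse signals by ordinary early stopping (Vaškevičius et al., 2019).

The closest results are those of Moroshko et al. (2020) and Lyu et al. (2024). The first show that exponentially tailed losses eventually drive a diagonal network out of the lazy regime. The second use such a transition, with weight decay, to prove delayed generalization on noiseless sparse problems. The transition is therefore known. What we add is a statistical analysis with noisy labels. There the test loss never rewards the transition, and its endpoint converges only logarithmically, so the intermediate iterates have to be controlled.

**Benign overfitting.** With noisy labels, sparse interpolators converge at best logarithmically (Chatterji and Long, 2022; Stojanovic et al., 2024). Our bound for the end of training adapts their idea. Inductive biases between $\ell_1$ and $\ell_2$ do much better, as shown for minimum-norm interpolators by Donhauser et al. (2022) and for a specially parametrized regression model by M. Zhou and Ge (2023). The squared hinge loss was connected to interpolating classifiers by Shamir (2022) and L. Zhou et al. (2022). Our comparison of primal and dual quantities along the path is inspired by Ji and Telgarsky (2021). Xu et al. (2024) prove delayed benign overfitting, in classification error, for ReLU networks on noisy XOR data.

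## 3 Calibration and refinement in the Gaussian data model

**Notation.** Let $\ell(m)=\log(1+e^{-m})$ and $\psi(m)=-\ell'(m)=1/(1+e^m)$. Let $\Phi$ be the standard normal distribution function. Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 The decomposition

For a label $Y\in\{-1,1\}$ and a real-valued logit $f(X)$, define
$$
\operatorname{Risk}(f)=\mathbb E\,\ell(Yf(X)),\qquad 
\mathcal R(f)=\inf_g\operatorname{Risk}(g\circ f),\qquad 
\mathcal K(f)=\operatorname{Risk}(f)-\mathcal R(f),
$$
where $g$ ranges over all measurable maps. By the variational formula of Berta et al. (2025), $\mathcal R$ and $\mathcal K$ are the refinement and calibration errors. Equivalently, $\mathcal R(f)$ is the conditional entropy of $Y$ given $f(X)$. A lower bound on $\mathcal R$ applies to every recalibration method.

### 3.2 The data

The label $Y$ is uniform, and $X\mid Y\sim\mathcal N(Y\mu,\Sigma)$ in $\mathbb R^p$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\Delta=\|\Sigma^{-1/2}\mu\|>0$ is fixed. The Bayes logit is $\langle w^*,x\rangle$ with $w^*=2\Sigma^{-1}\mu$. We write $\mathcal R^*<\log2$ for its risk and $e^*=\Phi(-\Delta)$ for its error rate. We measure sparsity by
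$$
s=\|w^*\|_1^2/\|w^*\|^2,
$$
which is at most the number of nonzero entries of $w^*$.

We identify $w$ with the logit $\langle w,\cdot\rangle$. Its cosine with $w^*$ for the norm $\|w\|_\Sigma=\|\Sigma^{1/2}w\|$ is
$$
\rho(w)=\frac{\langle w,\mu\rangle}{\Delta\|w\|_\Sigma},\qquad \rho(0)=0.
$$

### 3.3 The network

A diagonal linear network of depth $D\ge2$ computes $w=u^D-v^D$, with parameters $u,v\in\mathbb R^p$. Given $n$ independent examples, we run gradient flow in $(u,v)$ on
$$
\widehat L=\frac1n\sum_{i=1}^n\ell(y_i\langle w,x_i\rangle),\qquad u(0)=v(0)=\alpha\mathbf 1,\quad\alpha>0 .
$$
This gives checkpoints $(w_t)_{t\ge0}$ with $w_0=0$ and $\operatorname{Risk}(w_0)=\log2$.

Outside Section 6 and Appendix D, the constants $c,C>0$ and those hidden in $\lesssim$ and $\asymp$ depend only on $\Delta,\kappa,D$.

**Lemma 3.1.** *The following hold for every $w$.*

*(a) $\log2-\mathcal R(w)\le\Delta^2\rho(w)^2/2$ and $\mathcal R(w)-\mathcal R^*\asymp1-\rho(w)^2$. If $\rho(w)\ge0$, then $\mathcal R(w)=\min_{\beta\ge0}\operatorname{Risk}(\beta w)$, attained when $\|\beta w\|_\Sigma=2\Delta\rho(w)$.*

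*(b) $\operatorname{Risk}(w)\gtrsim\|w\|$. If $\operatorname{Risk}(w)\le\log 2$, then $\|w\|\lesssim\rho(w)$.*

The optimality of temperature scaling in (a) is due to Berta et al. (2025). All proofs are in the appendices.

## 4 An exponential gap between the stopping rules

### 4.1 Main result

Put $\omega=\log p$ if $D=2$ and $\omega=1$ if $D\ge3$, and define
$$
r=\frac{n+\log p}{p},\qquad \varepsilon=\Big(\frac{s\,\omega^2\log p}{n}\Big)^{1/5}+\sqrt r .
$$

**Theorem 4.1.** *Assume $r\le c$ and $\alpha^D\ge C\sqrt r$. With probability at least $1-C/p$, the following hold.*

*(i) Every checkpoint with $\operatorname{Risk}(w_t)\le\log2$ satisfies*
$$
\mathcal R(w_t)\ge\log2-Cr .
$$

*(ii) If $\varepsilon\le c$, there is a time $t_R$, later than all the times in (i), with*
$$
\min_{\beta\ge0}\operatorname{Risk}(\beta w_{t_R})=\mathcal R(w_{t_R})\le\mathcal R^*+C\varepsilon .
$$
*This checkpoint classifies every training example correctly, and $\mathcal K(w_{t_R})\ge c\,\alpha^Dp/n$.*

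*(iii) If $\varepsilon\le c$, then*
$$
\liminf_{t\to\infty}\mathcal R(w_t)\ge\mathcal R^*+\frac{c}{\log(p/n)} .
$$

Part (i) covers every checkpoint whose loss is no worse than that of the untrained network. It therefore applies to a rule that knows the exact test loss and inspects the whole trajectory. The theorem places no upper bound on $\alpha$ and no lower bound on the nonzero entries of $w^*$.

**Corollary 4.2.** *Fix $\alpha>0$ and $\delta>0$. There is $A=A(\Delta,\kappa,D,\alpha,\delta)$ such that the following hold with probability at least $1-C/p$.*

- *If $n\le p/A$, every checkpoint of test loss at most $\log2$ has risk at least $\log2-\delta$ after any recalibration.*
- *If $A\,s\,\omega^2\log p\le n\le p/A$, some checkpoint has risk at most $\mathcal R^*+\delta$ after temperature scaling.*

For bounded $s$ and $D\ge3$, the two sample sizes are of order $p$ and $\log p$. The order $s\log p$ is also the one required by minimax methods designed for sparse discriminant analysis (Cai and Zhang, 2019).

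**Remark 4.3.** Depth is needed. Plain logistic regression, fitted by gradient descent from zero or with a ridge penalty, stays in the span of the training inputs. When $r\le c$, every vector in this span has $\mathcal R\ge\log 2-Cr$ with high probability (Lemma B.2).

### 4.2 The mechanism

Let $Z\in\mathbb R^{n\times p}$ have rows $y_ix_i$. The trajectory has the form
$$
w=a\,\varphi(Z^\top\lambda),\qquad \dot\lambda\propto\psi(Zw),\qquad a\asymp\alpha^D ,
\tag{1}
$$
where $\varphi$ is nearly linear around zero and very steep further out. The entry $\lambda_i\ge0$ is the accumulated gradient weight of example $i$. We use $\Lambda=\|\lambda\|_1$ as a clock.

While $\varphi$ acts linearly, the network memorizes the labels by spreading weight over all $p$ coordinates. To reach the steep part of $\varphi$, it must first build a weight vector of large norm. With noisy labels, a large norm forces a large test loss. Stopping on the loss therefore confines the network to its linear regime.

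Later, a few coordinates reach the steep part and can grow at almost no cost. The other coordinates absorb the margins that these few fail to explain, at a quadratic cost. The few large coordinates then approximately minimize the squared hinge risk, whose minimizer points along $w^*$. The next statement shows that this happens over a whole window of training.

**Proposition 4.4.** *Let $\Lambda_1=c_1\varepsilon^{3/2}\sqrt{n/\log p}$, with $c_1$ a small enough constant. Under the assumptions of Theorem 4.1(ii), with probability at least $1-C/p$, the clock reaches $\Lambda_1$ and*
$$
\frac{2}{\Lambda_1}\int_{\Lambda_1/2}^{\Lambda_1}\big(1-\rho(w(\Lambda))\big)\,d\Lambda\le C\varepsilon .
$$

## 5 Stopping rules in practice

The first two results concern sequences of problems with $\Delta,\kappa,D$ fixed and
$$
\varepsilon\to0,\qquad \alpha^{2D}/r\to\infty .
\tag{2}
$$
Limits are in probability.

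**Finite validation sets.** Consider a list of $K$ checkpoints, chosen independently of a validation set of size $n_{\rm val}$. Suppose that it contains $w_0$ and a checkpoint whose cosine tends to $1$. By Proposition 4.4, a uniform draw from $[\Lambda_1/2,\Lambda_1]$ provides such a checkpoint.

**Proposition 5.1.** *Assume (2) and $n_{\rm val}/\log K\to\infty$. The checkpoint of the list with the smallest validation loss has $\mathcal R\to\log2$. The checkpoint and inverse temperature that jointly minimize the validation loss have risk tending to $\mathcal R^*$.*

**The Brier score.** Berta et al. suggest the Brier score as a stopping metric that needs no temperature fit. In our setting it has a sharp limit of validity. Write $B(w)=\mathbb E\,\psi(Y\langle w,X\rangle)^2$, so that $B(0)=1/4$.

**Proposition 5.2.** *Assume (2), and let $\hat t$ satisfy $B(w_{\hat t})\le\inf_tB(w_t)+o(1)$. Then $\mathcal R(w_{\hat t})\to\mathcal R^*$ if $e^*<1/4$, and $\mathcal R(w_{\hat t})\to\log2$ if $e^*>1/4$.*

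**Discrete steps.** The training loss at $t_R$ is exponentially small in $\alpha^Dp/n$. As in Lyu and Li (2020), this range can be reached by increasing the learning rate as the gradient weights shrink. Let $\bar\psi_t$ be the mean of the entries of $\psi(Zw_t)$.

**Proposition 5.3.** *Let $D=2$ and make the assumptions of Theorem 4.1(ii). Run gradient descent on $(u,v)$ with learning rate $p^{-4}/(2\bar\psi_t)$ for $\lfloor p^4\Lambda_1/2\rfloor\le p^5$ steps. With probability at least $1-C/p$, every iterate of risk at most $\log2$ has $\mathcal R\ge\log2-Cr$, and some iterate has risk at most $\mathcal R^*+C\varepsilon$ after temperature scaling.*

We have not tried to optimize the number of steps.

## 6 A fully connected network

The gap does not require a preferred basis or a linear predictor. Let $e_{+1},e_{-1}\in\mathbb R^p$ be orthonormal. Draw independent uniform signs $Y_0,\sigma$ and $\xi\sim\mathcal N(0,I_p)$, and set
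$$
X=\sigma\sqrt\tau\,e_{Y_0}+\xi .
$$
The label $Y$ is $Y_0$ flipped independently with probability $e^*\in(0,1/2)$. This is a noisy XOR problem. No predictor has risk below the binary entropy $H(e^*)$.

We use $2p$ centered quadratic neurons with fixed output signs,
$$
f(x)=\sum_{j=1}^p\big(\langle u_j,x\rangle^2-\|u_j\|^2\big)-\sum_{j=1}^p\big(\langle v_j,x\rangle^2-\|v_j\|^2\big).
$$
All the weights $u_j,v_j\in\mathbb R^p$ follow gradient flow on the training cross-entropy. Initially $u_j=v_j$, and these vectors form an orthonormal basis.

**Theorem 6.1.** *For each $e^*\in(0,1/2)$ there is $\delta>0$ such that, with $n=\lceil p^{3/4}\rceil$ and $\tau=p^{5/16-\delta}$,*
$$
\inf\{\mathcal R(f_t):\operatorname{Risk}(f_t)\le\log2\}\to\log2,\qquad 
\inf_{t,\,\beta\ge0}\operatorname{Risk}(\beta f_t)\to H(e^*)
$$
*in probability as $p\to\infty$.*

## 7 Conclusion

In the networks studied here, features are learned only after the model has become severely overconfident. Cross-entropy rejects every checkpoint that has learned them, while refinement error identifies the good ones. For diagonal networks, this makes the sample complexities of the two rules exponentially different.

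The results have limits. They require $n\ll p$ and an initialization that is not too small. We do not claim that the rate $\varepsilon$ is sharp. Theorem 6.1 concerns one scaling and gives no exponential separation. Whether a comparable gap holds for deep ReLU networks remains open.

## References

- E. Berta, D. Holzmüller, M. I. Jordan, F. Bach. Rethinking early stopping: Refine, then calibrate. arXiv:2501.19195, 2025.
- J. Bröcker. Reliability, sufficiency, and the decomposition of proper scores. *Q. J. R. Meteorol. Soc.*, 2009.
- A. Buna, S. X. Liu, P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
- T. T. Cai, L. Zhang. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *JRSS B*, 2019.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.
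- N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.
- N. Chatterji, P. Long. Foolish crowds support benign overfitting. *JMLR*, 2022.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- L. Clarté, B. Loureiro, F. Krzakala, L. Zdeborová. On double-descent in uncertainty quantification in overparametrized models. *AISTATS*, 2023.
- K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML*, 2022.
- C. Guo, G. Pleiss, Y. Sun, K. Weinberger. On calibration of modern neural networks. *ICML*, 2017.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.
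- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.
- E. Moroshko et al. Implicit bias in deep linear classification: Initialization scale vs training accuracy. *NeurIPS*, 2020.
- G. Ranade, A. Sahai. The fourth quadrant: A stylized view of benign misfitting. arXiv:2608.01032, 2026.
- R. Ranjan et al. Post-hoc reversal: Are we selecting models prematurely? *NeurIPS*, 2024.
- O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.
- D. Soudry et al. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- S. Stojanovic, K. Donhauser, F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. *ALT*, 2024.
- T. Vaškevičius, V. Kanade, P. Rebeschini. Implicit regularization for optimal sparse recovery. *NeurIPS*, 2019.
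- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025.
- Z. Xu, Y. Wang, S. Frei, G. Vardi, W. Hu. Benign overfitting and grokking in ReLU networks for XOR cluster data. *ICLR*, 2024.
- L. Zhou, F. Koehler, P. Sur, D. Sutherland, N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*, 2022.
- M. Zhou, R. Ge. Implicit regularization leads to benign overfitting for sparse linear regression. *ICML*, 2023.

## Appendix A. Proofs for Section 3

Write $z=YX\sim\mathcal N(\mu,\Sigma)$, and let $g$ be standard normal. The margin $\langle w,z\rangle$ has the law of $\|w\|_\Sigma(\Delta\rho+g)$, so
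$$
\mathbb P\big(\langle w,z\rangle\le-\|w\|_\Sigma\big)\ge\Phi(-\Delta-1).
\tag{3}
$$

**Proof of Lemma 3.1.** (a) The normalized score $S=\langle w,X\rangle/\|w\|_\Sigma$ has the form $\Delta\rho Y+g$, with $g$ independent of $Y$. The log-odds of $Y$ given $S$ are $2\Delta\rho S$, which proves the claim on temperature scaling.

Moreover, $\mathcal R(w)=\log2-I(\Delta|\rho|)$, where $I(x)$ is the mutual information between $Y$ and $xY+g$. The identity of D. Guo et al. (2005) states that $I'(x)=x\,\mathbb E\operatorname{Var}(Y\mid xY+g)$. On $[0,\Delta]$ this expected variance lies in $[c,1]$. Integrating gives both estimates.

(b) The first claim follows from (3) and $\ell(m)\ge-m$. If the risk is at most $\log2$, then $\|w\|\lesssim1$. The identity $\ell(m)=\log2-m/2+\log\cosh(m/2)$ and (3) then give
$$
c\|w\|_\Sigma^2\le\mathbb E\log\cosh(\langle w,z\rangle/2)\le\tfrac12\Delta\rho\|w\|_\Sigma .\qquad\square
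$$

We also need the squared hinge risk. Define $h(b)=\big(\mathbb E(1-\langle b,z\rangle)_+^2\big)^{1/2}$.

**Lemma A.1.** *The function $h$ has a unique minimizer $b^*$, which is a positive multiple of $w^*$. The numbers $\|b^*\|_\Sigma$ and $h_*=h(b^*)>0$ depend only on $\Delta$. For all $b$,*
$$
\|b-b^*\|^2\lesssim h(b)^2-h_*^2 .
$$

**Proof.** The second derivative of $h^2$ in a unit direction $e$ is $2\,\mathbb E[\mathbf 1\{\langle b,z\rangle<1\}\langle e,z\rangle^2]$. The event has probability at least $c$ by (3), and $\langle e,z\rangle$ has density at most $C$. Hence $h^2$ is $c$-strongly convex.

Its gradient at zero is $-2\mu\ne0$, so $b^*\neq0$. For fixed $\|b\|_\Sigma>0$, it is strictly decreasing in $\rho(b)$. Thus $\rho(b^*)=1$, and the remaining scalar minimization involves only $\Delta$. $\square$

## Appendix B. Proofs for Section 4

### B.1 The trajectory

The flow exists for all times, because its length up to time $t$ is at most $\sqrt{t\log2}$. With $G=Z^\top\psi(Zw)/n$, it reads $\dot u=Du^{D-1}G$ and $\dot v=-Dv^{D-1}G$ coordinatewise. Integrating gives (1), with
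$$
\theta=Z^\top\lambda,\qquad w=a\varphi(\theta),\qquad\lambda(t)=\frac{c_\alpha}{n}\int_0^t\psi(Zw_{t'})\,dt' .
$$

- For $D=2$, we have $c_\alpha=4$, $a=2\alpha^2$ and $\varphi=\sinh$.
- For $D\ge3$, put $\nu=D/(D-2)$. Then $c_\alpha=D(D-2)\alpha^{D-2}$, $a=2\nu\alpha^D$ and $\varphi(x)=\big((1-x)^{-\nu}-(1+x)^{-\nu}\big)/(2\nu)$. In this case $\|\theta\|_\infty<1$ at all times.

In both cases $\varphi$ is odd, has nonnegative Taylor coefficients, and has $\varphi'(0)=1$. Therefore
$$
|\varphi(x)|\ge|x|,\qquad |\varphi(x)-x|\lesssim|x|^3\quad\text{for }|x|\le\tfrac12 .
\tag{4}
$$

Primes will denote derivatives with respect to $\Lambda=\|\lambda\|_1$. Then $q=\lambda'$ is the probability vector proportional to $\psi(Zw)$. Let $m_i=(Zw)_i$ and $m=\min_im_i$. We have $m_i\le-\log\psi(m_i)\le-\log q_i-\log\psi(m)$. Averaging with weights $q_i$ gives
$$
\langle q,Zw\rangle\le m_++\log(2n).
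\tag{5}
$$

### B.2 The training sample

Let $T=\operatorname{tr}\Sigma\asymp p$ and $k=\lfloor\varepsilon^2n/\log p\rfloor$. When $\varepsilon\le c$, we have $k\ge1$ and $n\ge\varepsilon^{-5}\log p$.

**Lemma B.1.** *With probability at least $1-C/p$:*

*(a) For all $\lambda$, $\big|\|Z^\top\lambda\|-\sqrt T\|\lambda\|\big|\le C\sqrt{rT}\|\lambda\|$. The columns of $Z$ and the vector $Z\mu$ have norm at most $C\sqrt{rp}$.*

*If $\varepsilon\le c$, then also:*

*(b) $\|Zb\|\lesssim\sqrt n\|b\|$ for every $k$-sparse $b$.*

*(c) $\big|\|(\mathbf 1-Zb)_+\|/\sqrt n-h(b)\big|\le C\varepsilon h(b)$ for every $k$-sparse $b$ and for $b=b^*$.*

*(d) $\|(\pm Zw^*)_+\|\gtrsim\sqrt n$ for both signs. Moreover, $\|Zb\|\lesssim\sqrt{n\log(p/n)}\,\|b\|$ whenever $b$ is an $n$-sparse vector plus a multiple of $w^*$.*

**Proof.** Write $Z=\mathbf 1\mu^\top+\Xi\Sigma^{1/2}$, with $\Xi$ standard Gaussian. The first term has operator norm $O(\sqrt n)$. We use two standard Gaussian matrix bounds (Vershynin, 2018), each valid with probability at least $1-2e^{-x^2}$:

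- All $n$ singular values of $\Xi\Sigma^{1/2}$ are within $C(\sqrt n+x)$ of $\sqrt T$.
- Its restriction to a fixed $j$-dimensional subspace has norm at most $C(\sqrt n+\sqrt j+x)$.

With union bounds over supports, these give (a), (b) and the second part of (d). The first part of (d) follows from (3), applied to $\pm w^*$, and Hoeffding's inequality.

For (c), fix a unit vector $(b_0,b)\in\mathbb R_+\times\mathbb R^p$, and set
$$
\widehat H=\|(b_0\mathbf 1-Zb)_+\|/\sqrt n,\qquad \bar H=(\mathbb E\widehat H^2)^{1/2}.
$$
By (3), $\bar H\ge c$. The variable $\widehat H$ is $C/\sqrt n$-Lipschitz in $\Xi$. Gaussian concentration thus gives $|\widehat H-\bar H|\le C(1+x)/\sqrt n$ with probability at least $1-2e^{-x^2}$.

Take an $\varepsilon$-net of these unit vectors for each support of size $k$. Since $\varepsilon\ge p^{-1/2}$, the nets have at most $e^{Ck\log p}\le e^{Cn\varepsilon^2}$ points in total. Apply the bound with $x=C\varepsilon\sqrt n$ to these points and to the normalization of $(1,b^*)$. On each support, $\widehat H$ is $C$-Lipschitz in $(b_0,b)$ by (b), and $\bar H$ is $C$-Lipschitz too. Homogeneity now gives (c). $\square$

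We work on this event from now on.

### B.3 Checkpoints with small loss

**Lemma B.2.** *Let $\theta=Z^\top\lambda$ for any $\lambda\in\mathbb R^n$. Then $|\rho(\theta)|\lesssim\sqrt r$. If $w=a\varphi(\theta)$ is defined, then*
$$
|\rho(w)|\lesssim\sqrt r+\frac{r}{a^2}\|w\|^2,\qquad \|w\|\gtrsim a\sqrt{p/n}\,\|\lambda\|_1 .
$$

**Proof.** Lemma B.1(a) gives $\|\theta\|\gtrsim\sqrt p\|\lambda\|$ and
$$
\|\theta\|_\infty+|\langle\theta,\mu\rangle|\lesssim\sqrt{rp}\,\|\lambda\|\lesssim\sqrt r\,\|\theta\| .
$$
Together with $a\|\theta\|\le\|w\|$, this proves the first and last claims. It also gives $\|\theta\|_\infty^2\lesssim r\|w\|^2/a^2$.

If $\|\theta\|_\infty>1/2$, the bound on $\rho(w)$ is therefore trivial. Otherwise (4) gives $\|w-a\theta\|\lesssim\|\theta\|_\infty^2\|w\|$, and hence $|\langle w,\mu\rangle|\lesssim(\sqrt r+\|\theta\|_\infty^2)\|w\|$. $\square$

**Proof of Theorem 4.1(i).** If $\operatorname{Risk}(w_t)\le\log2$, Lemmas 3.1(b) and B.2 give
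$$
0\le\rho\le C\sqrt r+Cr\rho^2/a^2 .
$$
By the assumption on $\alpha$, the last term is at most $\rho/2$. So $\rho\lesssim\sqrt r$, and Lemma 3.1(a) concludes. $\square$

### B.4 The window of good checkpoints

We allow some slack in (5), for use in Appendix C. Call a continuous, piecewise $C^1$ path $\lambda(\Lambda)$ *admissible* if $\lambda(0)=0$, its derivative $q$ is a probability vector, and $w=a\varphi(Z^\top\lambda)$ is defined and satisfies
$$
\langle q,Zw\rangle\le m_++\log(2n)+a .
$$
Define
$$
N=h_*\sqrt n\,\|\lambda\|,\qquad \gamma=\frac{aT}{nh_*^2},\qquad \zeta=\frac{\log(2n)+a}{\gamma},\qquad E=a\sum_{j=1}^p\int_0^{\theta_j}\varphi .
$$

The choice of $\varepsilon$ ensures that
$$
\sqrt s\,\omega\lesssim\varepsilon\Lambda_1,\qquad\zeta\lesssim\varepsilon^{3/2}\Lambda_1 .
\tag{6}
$$
The first bound follows from $\varepsilon^5\ge s\omega^2\log p/n$. For the second, $a\ge\sqrt{n/p}$ gives $\zeta\lesssim\sqrt{n/p}\,\log p$. Also $\varepsilon^7=\varepsilon^5\varepsilon^2\ge\log p/p$, so $\varepsilon^3\gtrsim(\log p)^{3/2}/\sqrt p$.

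Since $E'=\langle w,\theta'\rangle=\langle q,Zw\rangle$ and $E\ge a\|\theta\|^2/2$, every admissible path satisfies
$$
(1-C\varepsilon)\,\frac{\gamma N(\Lambda)^2}{2}\le E(\Lambda)\le\int_0^\Lambda(m_++\gamma\zeta).
\tag{7}
$$

**Lemma B.3.** *Consider a point of an admissible path with $N\le2\Lambda_1$ and $m>0$. There is a $k$-sparse vector $b$ with*
$$
m\,h(b)\le(1+C\varepsilon)\,\gamma h_*N,\qquad\|w-mb\|\lesssim\varepsilon\gamma N .
$$
*In particular, $m_+\le(1+C\varepsilon)\gamma N$ whenever $N\le2\Lambda_1$.*

**Proof.** Let $J=\{j:|\theta_j|>\sqrt\varepsilon\}$. Suppose that $J$ contains a set $J'$ of size $k$. Then Lemma B.1(b) gives
$$
k\varepsilon<\|\theta_{J'}\|^2\le Cn\|\lambda\|^2\le C\Lambda_1^2\le Cc_1^2k\varepsilon,
$$
with $C$ independent of $c_1$. We fix $c_1$ small enough to make this impossible. Hence $|J|<k$.

Set $b=w_J/m$. By (4), $\|w_{J^c}\|\le(1+C\varepsilon)a\|\theta\|$. Lemma B.1(a) then gives $\|w_{J^c}\|\lesssim\sqrt{n/p}\,\gamma N$, which is the second claim. It also gives
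$$
\|Zw_{J^c}\|\le(1+C\varepsilon)aT\|\lambda\|=(1+C\varepsilon)\sqrt n\,\gamma h_*N .
$$
All margins are at least $m$, so $m(\mathbf 1-Zb)\le Zw_{J^c}$ coordinatewise. Take positive parts and norms, and apply Lemma B.1(c). The last assertion follows from $h(b)\ge h_*$. $\square$

**Lemma B.4.** *Along an admissible path, as long as $\Lambda\le\Lambda_1$,*
$$
N\le\Lambda+C\varepsilon\Lambda_1,\qquad m_+\le\gamma(\Lambda+C\varepsilon\Lambda_1),\qquad E\lesssim\gamma\Lambda_1^2,
\tag{8}
$$
*and*
$$
N\ge\Lambda-C\varepsilon\Lambda_1 .
\tag{9}
$$
*If $D=2$, then also $\sum_j\cosh\theta_j\le2p$.*

**Proof.** Consider the path up to the first time at which $N=2\Lambda_1$, if there is one. By (7) and Lemma B.3, $N^2\le2(1+C\varepsilon)\int_0^\Lambda(N+\zeta)$. Using $(N+\zeta)^2\le(1+\varepsilon)N^2+2\zeta^2/\varepsilon$ and (6), we get
$$
(N+\zeta)^2\le W(\Lambda):=C\varepsilon^2\Lambda_1^2+2(1+C\varepsilon)\int_0^\Lambda(N+\zeta).
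$$
Thus $(\sqrt W)'\le1+C\varepsilon$, and $N\le\Lambda+C\varepsilon\Lambda_1<2\Lambda_1$. So the level $2\Lambda_1$ is never reached. Lemma B.3 and (7) give the rest of (8).

If $D=2$, then $\sum_j(\cosh\theta_j-1)=E/a\lesssim p\Lambda_1^2/n\lesssim p\varepsilon^3$. This proves the last claim. It also shows that $\|\theta\|_\infty\lesssim\omega$, a bound which is automatic for $D\ge3$.

Finally, $\lambda\ge0$ and $\|b^*\|_1\lesssim\sqrt s$. By Lemma B.1(c),
$$
\Lambda=\langle\lambda,\mathbf 1-Zb^*\rangle+\langle\theta,b^*\rangle\le(1+C\varepsilon)N+C\sqrt s\,\omega .
$$
With (6) and (8), this gives (9). $\square$

**Lemma B.5.** *For an admissible path on $[0,\Lambda_1]$, let*
$$
d(\Lambda)=\varepsilon+\frac{|m_+-\gamma\Lambda|}{\gamma\Lambda_1}.
$$
*Then $\int_0^{\Lambda_1}d\lesssim\varepsilon\Lambda_1$, and $1-\rho(w)\lesssim d$ on $[\Lambda_1/2,\Lambda_1]$.*

**Proof.** By (6), (7) and (9),
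$$
\int_0^{\Lambda_1}m_+\ge\tfrac12\gamma\Lambda_1^2-C\varepsilon\gamma\Lambda_1^2 .
$$
So $m_+-\gamma\Lambda$ has integral at least $-C\varepsilon\gamma\Lambda_1^2$. By (8), it is everywhere at most $C\varepsilon\gamma\Lambda_1$. These two facts give the bound on $\int d$.

Now let $\Lambda\ge\Lambda_1/2$. The second claim is trivial if $d>1/4$. Otherwise $m\ge(1-2d)\gamma\Lambda>0$, and $N\le(1+C\varepsilon)\Lambda$. The vector $b$ of Lemma B.3 therefore satisfies
$$
h(b)\le(1+Cd)h_*,\qquad\|w/m-b\|\lesssim\varepsilon .
$$
By Lemma A.1,
$$
\|w/m-b^*\|^2\lesssim d .
\tag{10}
$$
Since $\rho(b^*)=1$ and $\|b^*\|\asymp1$, this gives $1-\rho(w)\lesssim d$. $\square$

**Proof of Proposition 4.4 and Theorem 4.1(ii).** By (5), the flow is admissible. If its clock never reached $\Lambda_1$, then (8) would bound $m$ for all $t$. The speed $\dot\Lambda\ge c_\alpha\psi(m)/n$ would then be bounded below, a contradiction. Proposition 4.4 now follows from Lemma B.5.

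Choose $t_R$ in the window with $d\lesssim\varepsilon$. Then $m>0$ and $1-\rho\lesssim\varepsilon$, so Lemma 3.1(a) gives the risk bound. By (10) and (6),
$$
\|w_{t_R}\|\gtrsim m\gtrsim\gamma\Lambda_1\gtrsim\frac{ap}{n\varepsilon}.
$$
Lemma 3.1(b) and $\mathcal R\le\log 2$ give the bound on $\mathcal K$.

Lastly, a checkpoint of risk at most $\log2$ has $\|w\|\lesssim1$, and so $\Lambda\lesssim1$ by Lemma B.2. Since $\Lambda_1\gtrsim1/\varepsilon$, it precedes the window. $\square$

Corollary 4.2 follows by taking $A$ large.

### B.5 The end of training

**Proof of Theorem 4.1(iii).** The explicit solution shows that $\max(u_j,v_j)\ge\alpha$ for every $j$. Hence
$$
-\tfrac{d}{dt}\widehat L\ge D^2\alpha^{2D-2}\|G\|^2 .
$$
Since $Z$ has full row rank, $\psi(Zw_t)\to0$ along a sequence of times. By monotonicity $\widehat L\to0$, so all margins diverge and $\|w_t\|\to\infty$.

Let $\bar w$ be a limit point of $w_t/\|w_t\|$. Along a subsequence, $\theta/\|\theta\|_\infty$ converges to some $\bar\theta$ in the row space of $Z$. The form of $\varphi$ shows that $\bar w_j=0$ whenever $|\bar\theta_j|<1$.

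Almost surely, no vector in the row space has $n+1$ coordinates in $\{-1,1\}$. Indeed, a fixed sign vector in $\mathbb R^{n+1}$ is almost surely outside the span of $n$ independent nondegenerate Gaussian vectors. Thus $\bar w$ is $n$-sparse, and $Z\bar w\ge0$.

Write $\bar w=\beta w^*+b$, with $b$ orthogonal to $w^*$ in the $\Sigma$ inner product. Lemma B.1(d) gives
$$
|\beta|\sqrt n\lesssim\|(-\beta Zw^*)_+\|\le\|Zb\|\lesssim\sqrt{n\log(p/n)}\,\|b\| .
$$
Therefore $1-\rho(\bar w)^2\gtrsim1/\log(p/n)$, and Lemma 3.1(a) concludes. $\square$

## Appendix C. Proofs for Section 5

Under (2), Lemma B.2 has the following consequence, uniformly along the trajectory: checkpoints of bounded norm have $\rho\to0$.

**Proof of Proposition 5.1.** For each nonzero checkpoint $w$, the validation margins of $w/\|w\|_\Sigma$ are independent $\mathcal N(\Delta\rho,1)$ variables. By (3), concentration and a union bound, the following holds for the whole list with probability tending to one. A fraction at least $c$ of these margins lie below $-1$, and their mean absolute value is at most $C$.

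It follows that there is a constant $C_0\ge2\Delta$ such that $\beta w$ has validation loss above $\log2$ whenever $\|\beta w\|_\Sigma>C_0$. Neither rule selects such a predictor. So the checkpoint selected by the loss has bounded norm, and its refinement error tends to $\log2$.

On $\|\beta w\|_\Sigma\in[0,C_0]$, both the validation loss and the risk are $C$-Lipschitz in this norm. Gaussian concentration on a finite grid shows that their difference tends to zero, uniformly over this range and over the list. By Lemma 3.1(a), one candidate in the range has risk tending to $\mathcal R^*$. Hence so does the selected one. $\square$

**Proof of Proposition 5.2.** We use two estimates:
$$
B(w)\ge\tfrac14-C|\rho(w)|,\qquad \big|B(w)-\Phi(-\Delta\rho(w))\big|\le C/\|w\| .
$$
For the first, the two class-conditional laws of the score are within $C|\rho|$ in total variation, and $\psi(x)^2+\psi(-x)^2\ge1/2$. For the second, the margin has density at most $C/\|w\|$, and $\psi(x)^2-\mathbf 1\{x\le0\}$ is integrable.

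If $|\rho|$ stays bounded away from zero, then the norm diverges, and so
$$
B=\Phi(-\Delta\rho)+o(1)\ge e^*-o(1).
$$
When $e^*>1/4$, such checkpoints lose to $w_0$, and therefore $\rho(w_{\hat t})\to0$.

When $e^*<1/4$, Proposition 4.4 gives $\inf_tB(w_t)\le e^*+o(1)$. The first estimate keeps $|\rho(w_{\hat t})|$ away from zero. The second then forces $\rho(w_{\hat t})\to1$. In both cases Lemma 3.1(a) concludes. $\square$

**Proof of Proposition 5.3.** Let $\eta=p^{-4}$, and let $q_t$ be the probability vector proportional to $\psi(Zw_t)$. Coordinatewise, the updates are
$$
u_{t+1}=u_t(1+\eta Z^\top q_t),\qquad v_{t+1}=v_t(1-\eta Z^\top q_t).
$$
Define a path by $\lambda'=q_t$ on $[2\eta t,2\eta(t+1)]$, and set $\theta=Z^\top\lambda$ and $\tilde w=a\sinh\theta$.

The entries of $Z$ are $O(\sqrt n)$, by Lemma B.1(a). Expanding $\log u_t^2$ and $\log v_t^2$ to second order gives, for $\Lambda\le\Lambda_1$ in the $t$-th interval,
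$$
|w_{t,j}-\tilde w_j(\Lambda)|\lesssim\big(\eta n\Lambda+\sqrt n\,(\Lambda-2\eta t)\big)\,a\cosh\theta_j(\Lambda).
\tag{11}
$$

Note that $\Lambda_1\le\sqrt n$. As long as $\sum_j\cosh\theta_j\le3p$, the margins of $w_t$ and $\tilde w$ therefore differ by at most $C\eta p^3a\le a/2$. Inequality (5) for $w_t$ then shows that the path is admissible. Lemma B.4 improves the bound $3p$ to $2p$. By continuity, the path is admissible on all of $[0,\Lambda_1]$.

By (11) and Lemma B.2, $\|w_t-\tilde w(\Lambda)\|\le\|\tilde w(\Lambda)\|/p$ both when $\Lambda=2\eta t$ and when $\Lambda\ge\Lambda_1/2$. The cosines then differ by $O(1/p)$. So the cosine bound of Lemma B.2 holds for every iterate, and the proof of Theorem 4.1(i) applies. Lemma B.5 provides an iterate with $1-\rho\lesssim\varepsilon$. $\square$

## Appendix D. Proof of Theorem 6.1

In this appendix, constants depend only on $e^*$. We write $x\preceq y$ if $x\le p^{C\delta}y$ for large $p$, with $C$ independent of $\delta$. This absorbs logarithmic factors. We choose $\delta$ so that $C\delta<1/100$ for the finitely many such constants that occur.

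**Step 1: the sample.** Let
$$
Z_i=y_i(x_ix_i^\top-I),\qquad \bar G=\frac1n\sum_iZ_i,\qquad J=e_{+1}e_{+1}^\top-e_{-1}e_{-1}^\top,\qquad\chi=\tfrac12-e^* .
$$
Gaussian concentration gives, with probability tending to one,
$$
\|x_i\|^2=p\big(1+O(p^{-1/3})\big),\qquad|\langle x_i,x_j\rangle|\lesssim\sqrt p\log p\quad(i\ne j),
$$
$$
\Big\|\sum_ix_ix_i^\top\Big\|_{\rm op}\lesssim n\tau,\qquad\|\bar G-\chi\tau J\|_{\rm op}\preceq\tau p^{-1/32}.
$$
In the last bound, the signal, cross and noise terms contribute $O(\tau\log p/\sqrt n)$, $O(\sqrt{\tau p/n})$ and $O(p/n)$ respectively.

The Gram matrix of the $Z_i$ has diagonal entries $(1+o(1))p^2$ and off-diagonal entries $O(p\log^2p)$. It is diagonally dominant, so for all $\lambda$ and $M$,
$$
\Big\|\sum_i\lambda_iZ_i\Big\|_F\lesssim p\|\lambda\|,\qquad\Big(\sum_i\langle Z_i,M\rangle^2\Big)^{1/2}\lesssim p\|M\|_F .
\tag{12}
$$

**Step 2: the examples receive nearly equal weights.** Collect the neurons as the columns of $U$ and $V$. Then $f(x)=\langle M,xx^\top-I\rangle$ with $M=UU^\top-VV^\top$, and the margins are $m_i=\langle Z_i,M\rangle$. After right multiplication by an orthogonal matrix, we may assume $U(0)=V(0)=I$.

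Use the clock $\Lambda=(4/n)\int\sum_i\psi(m_i)\,dt$. Let $q$ be the probability vector with $q_i\propto\psi(m_i)$, and put $G=\sum_iq_iZ_i$ and $S=UU^\top+VV^\top$. Then
$$
U'=\tfrac12GU,\qquad V'=-\tfrac12GV,\qquad m_i'=y_i\big(x_i^\top SGx_i-\operatorname{tr}SG\big).
$$

Set $\Lambda_1=3\delta\log p/(\chi\tau)$. We claim that up to $\Lambda_1$ the margins are nonnegative and differ by at most $2$. The argument follows the loss-ratio idea of Chatterji and Long (2021).

While the claim holds, $1/(8n)\le q_i\le8/n$. Hence $\|G\|_{\rm op}\lesssim\tau$, and $\|U\|_{\rm op},\|V\|_{\rm op}\preceq1$. By Step 1,
$$
Gx_i=q_iy_i\|x_i\|^2x_i+r_i,\qquad\|r_i\|\preceq\sqrt{p\tau},\qquad\|Gx_i\|\preceq p^{3/4}.
$$
Integrating gives $\|U^\top x_i-x_i\|+\|V^\top x_i-x_i\|\preceq p^{7/16}$. Therefore $|x_i^\top Sx_i-2p|\preceq p^{15/16}$. Also $|x_i^\top Sr_i|\preceq p^{37/32}$. Finally $|\operatorname{tr}SG|\preceq p$, because $G$ has nuclear norm $O(p)$. Since $p^2/n\asymp p^{5/4}$, we obtain
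$$
m_i'=2p^2\big(q_i+O(p^{-1/20}/n)\big).
\tag{13}
$$

In particular, every margin is strictly increasing. If $m_j-m_i=2$, then $q_i\ge e\,q_j$, because $(\log\psi)'\le-1/2$ on $\mathbb R_+$. By (13), this gap is then strictly decreasing. So the claim persists up to $\Lambda_1$. The margins stay bounded on this range, so the flow does reach $\Lambda_1$.

Let $\lambda=\int_0^\Lambda q$. Integrating (13) gives, for $\Lambda\le\Lambda_1$,
$$
m_i\asymp p^2\Lambda/n,\qquad|\lambda_i-\Lambda/n|\lesssim p^{-1/20}\Lambda_1/n .
\tag{14}
$$

**Step 3: the checkpoint at $\Lambda_1$.** Let $\Gamma=\sum_i(\lambda_i-\Lambda/n)Z_i$, so that $\Gamma'=G-\bar G$. Put
$$
F=\Lambda_1p/\sqrt n\lesssim\tau p^{2\delta}\log p .
$$
By Step 1 and (14), $\|\Gamma\|_{\rm op}\preceq p^{-1/20}$ and $\|\Gamma\|_F\lesssim p^{-1/20}F$. Duhamel's formula reads
$$
U(\Lambda_1)-e^{\Lambda_1\bar G/2}=\tfrac12\int_0^{\Lambda_1}e^{(\Lambda_1-\Lambda)\bar G/2}\,\Gamma'\,U\,d\Lambda .
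$$
After an integration by parts, this is $\preceq\sup\|\Gamma\|$, in both the operator and the Frobenius norm. The same holds for $V$, with $-\bar G$ in place of $\bar G$. Hence $M(\Lambda_1)-2\sinh(\Lambda_1\bar G)$ is $o(1)$ in operator norm and $o(F)$ in Frobenius norm. Here $\sinh$ is the matrix function.

Write $\Lambda_1\bar G=P+Q$ with $P=(3\delta\log p)J$. Then $\|Q\|_{\rm op}\preceq p^{-1/32}$ and $\|Q\|_F\lesssim F$. In the power series of $\sinh(P+Q)$, each product containing both $P$ and $Q$ has rank at most two. The total Frobenius norm of these terms is thus at most
$$
\sqrt2\,e^{\|P\|_{\rm op}}\big(e^{\|Q\|_{\rm op}}-1\big)=o(1).
$$
The remaining terms sum to $\sinh P+\sinh Q$. Consequently
$$
M(\Lambda_1)=p^{3\delta}J+M_0,\qquad\|M_0\|_{\rm op}=o(1),\qquad\|M_0\|_F=o(\tau p^{3\delta}).
$$

Given the cluster center $\nu$, and for any symmetric $A$,
$$
\langle A,XX^\top-I\rangle\ \text{ has mean }\ \nu^\top A\nu\ \text{ and variance }\ 2\|A\|_F^2+4\|A\nu\|^2 .
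\tag{15}
$$
It follows that $f(X)/(\tau p^{3\delta})-Y_0\to0$ in $L^2$. Take $\beta=\log\frac{1-e^*}{e^*}\big/(\tau p^{3\delta})$. Since $\ell$ is Lipschitz, $\operatorname{Risk}(\beta f)\to H(e^*)$.

**Step 4: checkpoints with small loss.** Let $t>0$ satisfy $\operatorname{Risk}(f_t)\le\log2$. The label flips give $\operatorname{Risk}(f_t)\ge e^*\,\mathbb E|f_t(X)|$. The $L^1$ and $L^2$ norms of quadratic polynomials in Gaussian variables are equivalent up to a universal constant, so (15) gives $\|M\|_F\lesssim1$. By (12),
$$
\min_im_i\lesssim p/\sqrt n\asymp p^{5/8}.
$$

At $\Lambda_1$, the smallest margin exceeds $p^{15/16}$ by (14). The training loss decreases, so afterwards the smallest margin can drop by at most $\log(2n)$. Our checkpoint therefore precedes $\Lambda_1$.

Now (12) and (14) give $\|M\|_F\gtrsim\Lambda p/\sqrt n$. In particular $\Lambda\tau=o(1)$, and so $\|M\|_{\rm op}\lesssim\Lambda\tau$. Thus
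$$
\frac{\tau\|M\|_{\rm op}}{\|M\|_F}\lesssim\frac{\tau^2\sqrt n}{p}\lesssim p^{-2\delta}.
$$
By (15), in each of the four clusters $f_t(X)/\|M\|_F$ has mean $o(1)$ and variance $2+o(1)$.

We use the second-order Poincaré inequality of Chatterjee (2009). If $g$ is a polynomial and $g(\xi)$ has variance $v>0$, then its total variation distance to the normal law with the same mean and variance is at most
$$
\frac{2\sqrt5}{v}\big(\mathbb E\|\nabla g(\xi)\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2g(\xi)\|_{\rm op}^4\big)^{1/4}.
$$
Here this bound is $O(\|M\|_{\rm op}/\|M\|_F)=o(1)$. So in each cluster the law of $f_t(X)/\|M\|_F$ is within $o(1)$ of $\mathcal N(0,2)$ in total variation. The mutual information between $Y$ and $f_t(X)$ therefore tends to zero, uniformly over these checkpoints. Since also $\mathcal R(f_0)=\log2$, the proof is complete. $\square$
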